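# THE WORST-CASE COST OF LINEAR CONSTRAINTS IN THE CONJUGATE RESIDUAL METHOD

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The method of conjugate residuals, in the form given by Luenberger [1], solves a symmetric nonsingular system with one matrix multiplication per step, whether or not the matrix is definite. Its iterates are those of MINRES [2]. The intended application was the problem:

Minimize
$$(u,Qu)-2(c,u) \tag{1.1}$$
subject to
$$Bu=d,$$

where $Q$ is symmetric positive definite and $B$ has $m$ independent rows and more than $m$ columns. The method is applied to the Lagrange equations, whose matrix is
$$A=\begin{bmatrix}Q&B^t\\ B&0\end{bmatrix}. \tag{1.2}$$
It was offered as an alternative to penalty functions, which lead to the matrix $Q+\mu B^tB$ with $\mu>0$, and to projection, which leads to $Z^tQZ$. Here the columns of $Z$ are an orthonormal basis of the null space of $B$.

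It is shown in [1] that indefiniteness does not increase the number of multiplications in a step. In this paper we ask how far the constraints can increase the number of steps. Let $\operatorname{steps}(M,\varepsilon)$ be the number of steps the method needs, in exact arithmetic, to reduce the norm of every initial residual by the factor $\varepsilon$ when the matrix is $M$. We assume about the unconstrained problem only that
$$\operatorname{steps}(Q,\varepsilon)\le k. \tag{1.3}$$
The order, condition number and eigenvalue distribution of $Q$ are otherwise arbitrary.

The answer is given by the integers
$$N(m,1)=m+1,\qquad N(m,k+1)=N(m,k)+\left\lceil \frac{N(m,k)}{k}\right\rceil+m, \tag{1.4}$$
which satisfy
$$N(m,k)=\frac{k\log k}{\log(1+1/m)}+O(mk). \tag{1.5}$$
For every $0<\varepsilon<1$, the largest number of steps compatible with (1.3) is exactly $N(m,k)$ for the penalty matrix and exactly $N(m,k)-m$ for the projected matrix. For (1.2) it is $N(m,k)+O(mk)$, provided that $\varepsilon\le1/3$ and $\|A^{-1}\|\le\|Q^{-1}\|$. Thus one constraint can turn $k$ steps into about $k\log_2k$ steps, and under these conditions it can do no worse. A logarithmic loss occurs even with a condition number polynomial in $k$.

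We also replace the zero block in (1.2) by a negative definite block that by itself requires at most $l$ steps. If the two diagonal blocks have the same least singular value, $B$ has rank at most $m\ge1$, and $\varepsilon\le1/3$, then the worst case is of order $mkl\log(k+l)$.

The usual estimates for (1.2) enclose its spectrum in two intervals [3], [4], and lower bounds in terms of the condition number are known even for randomized methods [5]. These results take no account of a favorable distribution of the eigenvalues of $Q$. Outlying eigenvalues are customarily removed by inserting linear factors in the residual polynomial [6], [7]. If $Q$ has only $k$ distinct eigenvalues, this device gives $(m+1)k$ steps for the penalty matrix. It is known, however, that narrow clusters need not behave like single eigenvalues [8]–[10], and our examples exploit that fact. We know of no earlier bound for arbitrary spectra that is independent of the condition number of $Q$.

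**2. Residual polynomials.**

DEFINITION. A *residual polynomial* is a real polynomial $p$ with $p(0)=1$. For a compact set $E$ of nonzero reals, $\rho_n(E)$ is the least value of $\max_E|p|$ over residual polynomials of degree at most $n$. For a symmetric nonsingular matrix $M$, $\rho_n(M)$ is this quantity for the spectrum of $M$.

After $n$ steps, singular steps included, the method has minimized $\|p(M)r_1\|$ over these polynomials, $r_1$ being the initial residual [1, Theorems 1 and 2]. The maximum of this minimum over unit vectors $r_1$ equals $\rho_n(M)$ [11], [12]. Hence $\operatorname{steps}(M,\varepsilon)$ is the least $n$ with $\rho_n(M)\le\varepsilon$.

LEMMA 1. *Let $E$ be a finite set of positive numbers with least element $\lambda$, let $k\ge1$, and put $\rho=\rho_k(E)$. There is a polynomial*
$$p(t)=\prod_{j=1}^k(1-t/\theta_j),\qquad \lambda\le\theta_1\le\cdots\le\theta_k, \tag{2.1}$$
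*with $|p|\le\rho$ on $E$. If $\rho\le1/3$, then $\theta_1\le2\lambda$.*

*Proof.* If $E$ has at most $k$ points, take them as the zeros, with repetition. Otherwise, by the alternation theorem, the optimal polynomial takes the values $\pm\rho$ alternately at $k+1$ points of $E$. It therefore takes every value in $(-\rho,\rho)$ at $k$ real points greater than $\lambda$, which gives (2.1).

By passage to the limit, $p+\rho$ has only real zeros, so its logarithm is concave on $[0,\theta_1]$. For $\rho\le1/3$ this yields
$$p(\theta_1/2)+\rho\ge\sqrt{(1+\rho)\rho}\ge2\rho .$$
Since $p$ decreases strictly on $[0,\theta_1]$ and $p(\lambda)\le\rho$, we have $\lambda\ge\theta_1/2$.

Lower bounds will come from Lagrange interpolation, as in [11], [13]. For a finite set $X$ of nonzero reals put
$$\pi(x)=\prod_{y\in X,\ y\ne x}|1-x/y|,\qquad \Lambda(X)=\sum_{x\in X}\frac1{\pi(x)} .$$
If $\deg p<|X|$, the interpolation formula gives $|p(0)|\le\Lambda(X)\max_X|p|$. Thus, whenever $X$ is contained in the spectrum of $M$,
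$$\rho_n(M)\ge1/\Lambda(X)\qquad\text{for } n<|X|. \tag{2.2}$$

**3. An upper bound on the number of steps.** The constraints may create $m$ eigenvalues in each gap of the spectrum of $Q$. The linear factors that remove them are large on the upper part of the spectrum. We control this growth by substituting the new zeros for the smallest zeros of $p$.

LEMMA 2. *Let $p$ have the form* (2.1), *let $1\le a\le k$, and let $Y$ consist of at most $a$ numbers, none less than $\theta_a$. Then*
$$h(t)=\prod_{y\in Y}(1-t/y)\prod_{j>a}(1-t/\theta_j)$$
*satisfies $|h(t)|\le\max\{1,|p(t)|\}$ for $t\ge0$.*

*Proof.* If $t\le2\theta_a$, every factor of $h$ has modulus at most one. If $t>2\theta_a$, then $|1-t/\theta_j|\ge\max\{1,|1-t/y|\}$ for all $j\le a$ and $y\ge\theta_a$. Hence $|h(t)|\le|p(t)|$.

The new eigenvalues will be removed in groups of sizes $a_1,a_2,\dots$, where
$$i_1=1,\qquad a_\nu=\lceil i_\nu/m\rceil,\qquad i_{\nu+1}=i_\nu+a_\nu .$$
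Let $J$ be the number of indices with $i_\nu\le mk$, or equivalently with $a_\nu\le k$.

LEMMA 3. *With $\beta=1+1/m$,*
$$N(m,k)=(m+1)k+\sum_{\nu=1}^{J}(k-a_\nu), \tag{3.1}$$
$$k(\log_\beta k-1)<N(m,k)\le k(\log_\beta k+m+1). \tag{3.2}$$

*Proof.* Denote the right side of (3.1) by $N_k$. We have $a_1+\cdots+a_J=i_{J+1}-1$ and $mk<i_{J+1}\le mk+k$. Therefore
$$kJ<N_k\le k(J+1). \tag{3.3}$$
It follows that $N_{k+1}-N_k=m+1+J=m+\lceil N_k/k\rceil$. Since $N_1=m+1$, this proves (3.1).

Next, $i_m=m$, $J\ge m$ and $i_{\nu+1}\ge\beta i_\nu$, so that $m\beta^{J-m}\le i_J\le mk$. Also $i_{\nu+1}+m\le\beta(i_\nu+m)$, so that $mk<i_{J+1}+m\le m\beta^{J+1}$. These two estimates and (3.3) give (3.2).

In particular (1.5) holds, and $N(m,k)$ lies between positive constant multiples of $mk\log2k$.

THEOREM 1. *Let $0<\varepsilon<1$ and $\operatorname{steps}(Q,\varepsilon)\le k$. Then*:

(a) $\operatorname{steps}(Q+\mu B^tB,\varepsilon)\le N(m,k)$ *for every* $\mu>0$;

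(b) $\operatorname{steps}(Z^tQZ,\varepsilon)\le N(m,k)-m$;

(c) *if $\varepsilon\le1/3$ and $\gamma=\|A^{-1}\|/\|Q^{-1}\|$, the matrix* (1.2) *satisfies*
$$\operatorname{steps}(A,\varepsilon)\le N(m,k)+mk+k\left\lceil\frac{m\log(1+4\gamma)}{\log(1/\varepsilon)}\right\rceil .$$

*Proof.* Apply Lemma 1 to the spectrum of $Q$, and let $S$ be the set of real $t$ with $|p(t)|\le\rho$. This set is contained in $(0,\infty)$. Let $X$ be the set of positive eigenvalues of any one of the three matrices. By the interlacing theorems, $X\subset[\lambda,\infty)$, and an open interval free of eigenvalues of $Q$ contains at most $m$ points of $X$.

The interval $[\lambda,\theta_1]$ lies in $S$. On each of $(\theta_1,\theta_2),\dots,(\theta_k,\infty)$ the function $\log|p|$ is concave. The part of such an interval outside $S$ is therefore empty or an open interval, and it contains no eigenvalue of $Q$. Hence the points $y_1<y_2<\cdots$ of $X\setminus S$ number at most $mk$, and
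$$y_i>\theta_{\lceil i/m\rceil}.$$

For $1\le\nu\le J$, form the polynomial $h_\nu$ of Lemma 2 with $a=a_\nu$ and $Y=\{y_i: i_\nu\le i<i_{\nu+1}\}$. Put
$$q=p\,h_1h_2\cdots h_J .$$
This residual polynomial vanishes on $X\setminus S$ and has modulus at most $\rho\le\varepsilon$ on $S$. Its degree is
$$k+|X\setminus S|+\sum_{\nu=1}^J(k-a_\nu)\le N(m,k),$$
which proves (a).

For (b), no point of $X$ exceeds the largest eigenvalue of $Q$. The unbounded interval then contributes no point, so $|X\setminus S|\le m(k-1)$.

For (c), we must also remove the $m$ negative eigenvalues of $A$. If $-y$ is one of them, then $y\ge\lambda/\gamma$, and Lemma 1 gives $2\theta_1/y\le4\gamma$. Consider
$$h(t)=(1+t/y)\prod_{j>1}(1-t/\theta_j).$$
On $[0,2\theta_1]$ we have $|h|\le1+4\gamma$. On $[2\theta_1,\infty)$ the ratio $(1+t/y)/(t/\theta_1-1)$ decreases, so $|h|\le(1+4\gamma)|p|$. Thus $|h|\le1+4\gamma$ on $S$.

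Multiply $q$ by these $m$ polynomials and by $p^r$, where $r$ is the least integer with $\varepsilon^r(1+4\gamma)^m\le1$. The product has modulus at most $\varepsilon$ on the spectrum of $A$, and its degree is within the stated bound. This proves (c).

**4. Problems that attain the bound.** We first show that the constraints can place eigenvalues anywhere in the gaps. The formulas used are classical; see [14].

Let $0<t_1<y_1<t_2<\cdots<t_k<y_k$, and put $D=\operatorname{diag}(t_1,\dots,t_k)$. The function $f(z)=\prod_j(z-y_j)/(z-t_j)$ has a negative residue at each pole. Given $\delta\ge0$, put $y_0=-\delta-\sum_j(y_j-t_j)$. There are then nonzero real vectors $v$, a different one in each formula, such that
$$f(z)=1-\sum_j\frac{v_j^2}{z-t_j},\qquad \frac{f(z)}{z-y_k}=\sum_j\frac{v_j^2}{z-t_j},\qquad (z-y_0)f(z)=z+\delta-\sum_j\frac{v_j^2}{z-t_j}.$$
After multiplication by $\det(zI-D)$, the right sides are the characteristic polynomials of
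$$D+vv^t,\qquad D\text{ compressed to }v^\perp,\qquad \begin{bmatrix}D&v\\ v^t&-\delta\end{bmatrix}. \tag{4.1}$$
These matrices therefore have the eigenvalues $\{y_1,\dots,y_k\}$, $\{y_1,\dots,y_{k-1}\}$ and $\{y_0,\dots,y_k\}$, respectively. In this section we use $\delta=0$.

Now let $G_1,Y_1,G_2,Y_2,\dots,G_k,Y_k$ be nonempty finite sets, arranged in this order along the line. Assume that $G_1=\{1\}$, that $\min Y_1\ge2$, and that every $Y_j$ has $m$ points. Take $t_j=\min G_j$. Let $Q$ be the direct sum of $m$ copies of $D$ and a diagonal matrix with spectrum $G_1\cup\cdots\cup G_k$. Let the $i$th constraint involve only the $i$th copy of $D$, its row being the vector $v$ in (4.1) for the $i$th points of $Y_1,\dots,Y_k$. For the penalty matrix, divide this row by $\sqrt\mu$.

The spectrum of $Q$ is then the union of the $G_j$. The constrained matrix has among its eigenvalues all points of all the $G_j$ and $Y_j$, except that $Y_k$ is absent in the case of projection. In the case of (1.2) the negative eigenvalues are at most $-1$, so $\|A^{-1}\|=\|Q^{-1}\|=1$. It remains to choose the sets.

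THEOREM 2. *Let $m,k\ge1$, $\mu>0$ and $0<\eta<1$. For each of the following statements there is a problem* (1.1) *with $m$ constraints and $\rho_k(Q)\le\eta$ for which it holds*:

(a) $\rho_n(Q+\mu B^tB)\ge1-\eta$ *for* $n<N(m,k)$;

(b) $\rho_n(Z^tQZ)\ge1-\eta$ *for* $n<N(m,k)-m$;

(c) $\|A^{-1}\|=\|Q^{-1}\|$, *and* $\rho_n(A)\ge1-\eta$ *for* $n<N(m,k)$.

*Proof.* We enlarge a set $X$ repeatedly, starting from $X=G_1=\{1\}$ and preserving the inequality $\Lambda(X)<1+\eta$.

Suppose that $X$ has $n$ points. Fix $\xi>0$ and positive integers $j,h$ with $j(h-1)<n$, and adjoin the points
$$R(1+i\xi R^{-j}),\qquad i=0,\dots,h-1. \tag{4.2}$$
As $R\to\infty$, the product $\pi(x)$ at an old point tends to its former value. At a new point it is of exact order $R^{\,n-j(h-1)}$, which tends to infinity. Thus the inequality is preserved for large $R$. The same is true if the negatives of the points (4.2) are adjoined instead.

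Each $Y_j$ is obtained by $m$ successive applications with $h=1$. Suppose that the sets through $Y_j$ have been chosen, that they contain $N(m,j)$ points, and that a residual polynomial $p_j$ of degree $j$ satisfies $|p_j|\le\eta$ on $G_1\cup\cdots\cup G_j$. For $j=1$ we take $p_1(t)=1-t$.

Let $G_{j+1}$ be the set (4.2) with $h=\lceil N(m,j)/j\rceil$, and put $p_{j+1}(t)=p_j(t)(1-t/R)$. For large $R$, the new factor has modulus less than one on the earlier sets. On $G_{j+1}$,
$$|p_{j+1}|\le KR^{j}\cdot h\xi R^{-j},$$
where $K$ depends only on $p_j$. We choose first $\xi\le\eta/(Kh)$ and then $R$. After $Y_{j+1}$ is adjoined there are $N(m,j+1)$ points, by (1.4).

The three statements now follow from (2.2) and the construction preceding the theorem. For (b), we apply (2.2) to the set obtained before $Y_k$ is adjoined.

On taking $\eta<\min\{\varepsilon,1-\varepsilon\}$, we see that parts (a) and (b) of Theorem 1 are exact. Part (c) is exact up to $O(mk)$ over the problems with $\gamma\le1$.

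The scales in Theorem 2 are very widely separated. The next example shows that the logarithm does not depend on such separation.

THEOREM 3. *For every sufficiently large $k$ there is a problem* (1.1) *with one constraint such that $\rho_k(Q)\le1/k$, the condition numbers of $Q$ and $A$ are at most $(2k)^{12}$, and*
$$\rho_n(A)\ge0.99\qquad\text{for } n\le\tfrac18k\log_2k .$$

*Proof.* Indices $i,s$ run from $1$ to $2k$. Put
$$P_s=\prod_{i\ne s}|1-(s/i)^{12}|,\qquad D_s=\prod_{i\ne s,\ i\text{ odd}}|1-(s/i)^{12}| .$$
Each factor is at least $\max\{1,s/i\}^{10}|1-s^2/i^2|$. The product formula for the sine shows that $\prod_{i\ne s}|1-s^2/i^2|\ge\frac12$. That for the cosine shows that the corresponding product over odd $i$ is at least $1$ when $s\ge2$. Hence, for large $k$,
$$P_s\ge\tfrac12(s^s/s!)^{10}\quad\text{for all }s,\qquad D_s\ge2^{10\lfloor s/4\rfloor}\ge e^s\quad\text{for }s>\sqrt k. \tag{4.3}$$

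Let $b_1<\cdots<b_L$ be the powers of $16$ in $[\sqrt k,k]$, and put $w_s=1/(k^2D_s)$. The set $X$ consists of the $2k$ *centers* $s^{12}$ and of $L$ *layers*. The $\nu$th layer is
$$\{s^{12}(1+\nu w_s): s\text{ odd},\ s>b_\nu\}.$$
Since $L>\frac18\log_2k-1$, we have
$$|X|=2k+\sum_\nu(k-b_\nu/2)>\tfrac18k\log_2k .$$

Let $G_j$ consist of the points with center $(2j-1)^{12}$, and let $Y_j=\{(2j)^{12}\}$. Construct $Q$ and $A$ as above. All their eigenvalues have moduli between $1$ and $(2k)^{12}$.

By (4.3), each point is within relative distance $e^{-\sqrt k}$ of its center. Distinct centers are at relative distance at least $1/(2k)$, and there are $O(k\log k)$ points. In the products below we may therefore replace points by their centers in every factor that involves two different centers. This changes a product by a factor $1+o(1)$, uniformly.

In particular, the polynomial $\prod_{i\text{ odd}}(1-t/i^{12})$ has modulus at most $2L/k^2\le1/k$ on every $G_j$. This proves the assertion about $Q$.

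Now let $x$ have center $s^{12}$. The other centers contribute $P_s$ to $\pi(x)$. The contribution of a layer with $b_\nu=b$ is estimated in two cases.

*Case 1.* $b\ge s$. By concavity, $1-s^2/i^2\ge(1-b^2/i^2)^{s^2/b^2}$ for $i>b$. The contribution is therefore at least
$$\prod_{i>b}(1-s^2/i^2)\ge\binom{2b}{b}^{-s^2/b^2}\ge4^{-s^2/b}.$$
Together these layers contribute at least $\exp(-1.5s^2/\max\{s,\sqrt k\})$.

*Case 2.* $b<s$. If $s$ is odd, the number of other points with the same center as $x$ equals the number of these layers. Each such point gives a factor at least $w_s/2$, and we assign one to each layer. For either parity of $s$, the layer then contributes at least $1/(2k^2F_b)$, where
$$F_b=\prod_{i<b,\ i\text{ odd}}(s/i)^{12}\le(es/b)^{6b}.$$
Since $b\log(es/b)$ increases for $0<b\le s$, the sum of $\log F_b$ over these layers is at most
$$6s\sum_{j\ge0}16^{-j}(1+j\log16)<7.6s .$$

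For $s>\sqrt k$ we obtain from (4.3)
$$\log\pi(x)\ge(10-1.5-7.6)s-O(\log^2k),$$
so these points contribute $o(1)$ to $\Lambda(X)$. For $s\le\sqrt k$ there is only one point with center $s^{12}$, and only Case 1 occurs. Dominated convergence gives
$$\limsup_{k\to\infty}\Lambda(X)\le\Bigl(1-\sum_{i=2}^\infty i^{-12}\Bigr)^{-1}+2\sum_{s=2}^\infty(s!/s^s)^{10}<1.01 .$$
The theorem follows from (2.2).

**5. Extension to systems with two definite blocks.** Consider now
$$A=\begin{bmatrix}Q&B^t\\ B&-C\end{bmatrix}, \tag{5.1}$$
where $Q$ and $C$ are symmetric positive definite, of any orders, and $B$ has rank at most $m$. We assume that $Q$ and $C$ both have least eigenvalue $1$. This can be arranged by scaling the two groups of variables, which does not change the number of steps for either block alone.

The negative eigenvalues may now be too numerous to remove individually. We write $H_k=1+\frac12+\cdots+\frac1k$.

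THEOREM 4. *Let $0<\varepsilon\le1/3$, $\operatorname{steps}(Q,\varepsilon)\le k$ and $\operatorname{steps}(C,\varepsilon)\le l$. Under the above assumptions, the matrix* (5.1) *satisfies*
$$\operatorname{steps}(A,\varepsilon)\le130(2m+1)\,kl\,(H_k+H_l). \tag{5.2}$$
*For all $m,k,l\ge1$ there is such a matrix with*
$$\operatorname{steps}(A,\varepsilon)\ge\max\{lN(m,k),\,kN(m,l)\}. \tag{5.3}$$
*For $m\ge1$ the worst case is therefore $mkl\log(k+l)$, up to absolute constant factors.*

The upper bound uses logarithmic potentials, for which we refer to [15]. For a finite union $T$ of closed bounded intervals, let $g_T(z,y)$ be the Green function of the complement with pole $y$. Let $g_T(z)$ be the one with pole at infinity. We need two known facts.

A. Suppose that $f$ is subharmonic in the plane, $f\le0$ on $T$, and $f(z)\le K\log|z|+O(1)$ at infinity. Then $f\le Kg_T$. If $y\notin T$ and $f(z)-\log|z-y|$ is also subharmonic, then $f(z)\le Kg_T(z)-g_T(z,y)$. Both statements follow from the maximum principle.

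B. Let $E$ be an infinite compact set of nonzero reals, let $p$ attain $\rho_n(E)$, and suppose that its degree $n'$ is positive. Let $E_n$ be the inverse image under $p$ of $[-\rho_n(E),\rho_n(E)]$. The degree $n'$ is always $n$ or $n-1$. The set $E_n$ is real and consists of $n'$ intervals, called *bands*, with disjoint interiors. The equilibrium measure of $E_n$ gives each band mass $1/n'$, half on each side of the zero of $p$ in that band. It gives every component of $\mathbb R\setminus E$ mass at most $1/n'$, and gives the component containing $0$ none. Finally,
$$\rho_n(E)=1/\cosh\bigl(n'g_{E_n}(0)\bigr). \tag{5.4}$$
These statements are in Christiansen, Simon and Zinchenko [16, Theorems 3.4 and 3.8, Proposition 3.7]. The passage from Green functions to polynomials in Step 3 below follows their method.

For a finite positive measure $\sigma$ with compact support not containing $0$, put
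$$U^\sigma(z)=\int\log|1-z/t|\,d\sigma(t).$$
If the support lies in $(0,\infty)$, put also
$$W_\sigma(x)=\int\frac{x}{x+t}\,d\sigma(t),\qquad x\ge0.$$
This function is increasing and concave, vanishes at $0$, and is bounded by the mass of $\sigma$.

DEFINITION. Let $\sigma,\tau$ be two such measures on $(0,\infty)$. Their *join* $\sigma\star\tau$ is the sum of the measure $W_\tau\,d\sigma$ and the reflection in the origin of the measure $W_\sigma\,d\tau$.

LEMMA 4. *The mass of $\sigma\star\tau$ is the product of the masses of $\sigma$ and $\tau$. At every $x>0$ where $U^\sigma$ is finite,*
$$U^{\sigma\star\tau}(x)=\int_0^x\bigl[U^\sigma(x)-U^\sigma(y)\bigr]\,dW_\tau(y). \tag{5.5}$$
*The same formula with $\sigma$ and $\tau$ interchanged on the right gives $U^{\sigma\star\tau}(-x)$.*

*Proof.* By bilinearity and Fubini's theorem it is enough to take unit masses at $t$ and $s$. The join then has mass $t/(t+s)$ at $t$ and mass $s/(t+s)$ at $-s$. Both sides of (5.5) vanish at $0$, and for $x\ne t$ both have derivative $x/((x-t)(x+s))$. Their difference extends continuously to $x=t$, because $W_\tau(t)=t/(t+s)$. Hence they are equal. The last assertion follows by reflection.

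*Proof of Theorem 4.* We first prove (5.2). If the spectrum of $Q$ has at most $k$ points, enlarge it by points slightly greater than $1$, so that $0<\rho_k\le\varepsilon$. Do likewise for $C$.

Let $S$ be the set $\{|p|\le\rho\}$ for the polynomial of Lemma 1. It has least element $1$ and consists of $k$ bands. By alternation, $p$ is also optimal for $S$, so B applies. Let $\sigma$ be $k$ times the equilibrium measure of $S$, and put $v=kg_S$ and $\alpha=\operatorname{arccosh}(1/\varepsilon)$. Then
$$U^\sigma=v-v(0),\qquad v\ge0,\qquad v=0\text{ on }S,\qquad v(0)\ge\alpha .$$
Define $S'$ and $\tau$ in the same way from $C$ and $l$, and put $T=S\cup(-S')$. By Lemma 1, each of $\sigma,\tau$ has mass at least $\frac12$ in $[1,2]$. Hence
$$W_\sigma(1)\ge\tfrac16,\qquad W_\tau(1)\ge\tfrac16 . \tag{5.6}$$

*Step 1.* We bound $g_T(0)$ from below. Since $v$ is concave on $[0,1]$, we have $v(y)\ge\alpha(1-y)$ there. For $x\in S$, (5.5), (5.6) and the concavity of $W_\tau$ give
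$$U^{\sigma\star\tau}(x)=-\int_0^xv\,dW_\tau\le-\alpha\int_0^1W_\tau(y)\,dy\le-\frac\alpha{12}.$$
The same bound holds on $-S'$. Applying A to $U^{\sigma\star\tau}+\alpha/12$, we find
$$g_T(0)\ge\frac{\alpha}{12kl}. \tag{5.7}$$

*Step 2.* We bound $g_T(0,y)$ from above. Fix $r\ge1$ and put
$$\chi(t)=\frac t{t+r},\qquad d\sigma_r=\chi\,d\sigma,\qquad d\tau_r=\chi\,d\tau,\qquad w=W_\sigma(r)W_\tau(r).$$
The join of $\sigma$ with a unit mass at $r$ consists of $\sigma_r$ and a mass $W_\sigma(r)$ at $-r$. Thus (5.5) gives, for $x\ge0$,
$$U^{\sigma_r}(x)=\chi(x)v(x)-\int_0^xv\,d\chi-W_\sigma(r)\log(1+x/r).$$
For $x\in S$ and $0\le y\le x$, it follows that
$$U^{\sigma_r}(x)-U^{\sigma_r}(y)\le-W_\sigma(r)\log\frac{r+x}{r+y}.$$
We insert this in (5.5) and integrate by parts. Since
$$\frac{W_\tau(y)}{r+y}\ge W_\tau(r)\frac{\min\{1,y/r\}}{r+y}\ge W_\tau(r)\frac{y}{2(r^2+y^2)},$$
the result is
$$U^{\sigma_r\star\tau}(x)\le-W_\sigma(r)\int_0^x\frac{W_\tau(y)}{r+y}\,dy\le-\frac w4\log\Bigl(1+\frac{x^2}{r^2}\Bigr),\qquad x\in S.$$
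On $-S'$ this potential is nonpositive by Lemma 4, because $U^\tau$ attains its minimum on $S'$. The corresponding statements hold for $\sigma\star\tau_r$, with the two sides interchanged. Therefore
$$f(z)=\log|1-z^2/r^2|+\frac4w\bigl[U^{\sigma_r\star\tau}(z)+U^{\sigma\star\tau_r}(z)\bigr]$$
is nonpositive on $T$ and vanishes at $0$. Since $w\le kl$, we may apply A with $K=10kl/w$. We obtain
$$g_T(0,y)\le\frac{10kl}{w}\,g_T(0)\qquad\text{for }y=\pm r\notin T.$$

If $y$ lies beyond $j\ge1$ bands on its side of the origin, one factor of $w$ is at least $j/2$. The other is at least $\frac16$ by (5.6). Hence
$$g_T(0,y)\le\frac{120kl}{j}\,g_T(0). \tag{5.8}$$

*Step 3.* Let $E$ be the union of $T$ and the spectrum of $A$. For $|t|<1$, the diagonal blocks of $A-tI$ are positive and negative definite, respectively. Thus $A$ has no eigenvalue in $(-1,1)$.

Also, $A$ differs from $\operatorname{diag}(Q,-C)$ by a matrix of rank at most $2m$. Each other component of $\mathbb R\setminus T$ therefore contains at most $2m$ eigenvalues. By B, for $n\ge2$ the equilibrium measure $\omega$ of $E_n$ gives such a component mass at most $(2m+1)/n'$, and gives $(-1,1)$ none.

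Since $T\subset E_n$, the Riesz decomposition of $g_T-g_{E_n}$ gives
$$g_{E_n}(0)=g_T(0)-\int g_T(0,y)\,d\omega(y).$$
Summing (5.8) over the components, we find
$$n'g_{E_n}(0)\ge g_T(0)\bigl[n-1-120(2m+1)kl(H_k+H_l)\bigr].$$
By (5.4) and (5.7), $\rho_n(E)\le\varepsilon$ as soon as the bracket is at least $12kl$. This proves (5.2).

For (5.3), begin with the $N=N(m,k)$ positive points of Theorem 2, taking $\eta=\varepsilon$. Realize them by the third matrix of (4.1) with $\delta=1$. At this stage $C$ is the identity of order $m$, and the polynomial $1-t$ vanishes on its spectrum.

For $j=1,\dots,l-1$ in turn, append to $C$, as uncoupled diagonal entries, the points (4.2) with $h=N$. Their negatives become eigenvalues of $A$, and we adjoin them to $X$. Before the $j$th enlargement $X$ has $jN$ points, so the condition $j(h-1)<|X|$ is met. Choosing $\xi$ and $R$ as before gives $\rho_l(C)\le\varepsilon$ and $\Lambda(X)<1+\varepsilon$, with $|X|=lN$.

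By (2.2), $\operatorname{steps}(A,\varepsilon)\ge lN(m,k)$. Changing the sign of $A$ and interchanging the blocks gives the other half of (5.3). This proves Theorem 4.

Two remarks on the scope of the results are in order. First, they concern exact arithmetic and the worst initial residual. The clusters in the examples are extremely narrow, and we make no claim about their behavior under rounding.

Second, the lower bounds apply to every method whose $n$th residual is $p(M)r_1$ for a residual polynomial of degree at most $n$. They do not apply to methods that treat $Q$ and $B$ separately. For example, suppose that $d=0$ in (1.1), that (1.3) holds, and that the polynomial of Lemma 1 is known. Put $G=Q^{-1}(I-p(Q))$, which is a polynomial in $Q$ of degree $k-1$. The vector
$$Gc-GB^t(BGB^t)^{-1}BGc$$
solves (1.1) with $G^{-1}$ in place of $Q$, and it costs $(m+1)(k-1)$ multiplications by $Q$. The inequalities $(1-\varepsilon)Q^{-1}\le G\le(1+\varepsilon)Q^{-1}$ carry over to $(Z^tQZ)^{-1}$ and $(Z^tG^{-1}Z)^{-1}$. The relative error of this vector in the $Q$-norm is therefore at most $\varepsilon$.

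For projected conjugate gradients, the worst relative error in the same norm is $\rho_n(Z^tQZ)$ [11]. By Theorem 2(b), that method can require more multiplications by a factor of order $\log k$.
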